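# Sharp and near-sharp error bounds for GKB-FP and projected general-form Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bazán, Cunha and Borges bounded the distance between a standard-form Tikhonov solution, with parameter $\lambda$ given by the fixed-point (FP) rule, and its approximation from a subspace. We sharpen their theorem and extend it to general form. For an arbitrary regularization matrix we give a bound in terms of $\gamma=\|A(I-P)\|$, where $P$ projects onto the subspace. For each individual problem it is at most three times the largest error compatible with $\gamma$, and in standard form it is exact. Under the FP equation, the best standard-form bound depending only on $\gamma/\lambda$ is found in closed form for $(\gamma/\lambda)^2\le14/15$. For Golub-Kahan subspaces in standard form we obtain a smaller bound than the earlier one, containing neither $\gamma$ nor a subspace angle. Its constant is best possible whenever $A$ has more rows than columns, distinct positive leading singular values and $\|A\|>\sqrt3\lambda$. Finally, for Golub-Kahan subspaces, any regularization matrix and $A$ of full column rank, the worst relative error in the energy norm is determined within a factor of three. Exact arithmetic is assumed.

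KEY WORDS: Tikhonov regularization, Projection methods, Worst-case error

## 1 Introduction

Discrete ill-posed problems are least squares problems in which $A\in\mathbb R^{m\times n}$, $m\ge n$, has many tiny singular values and the data $b$ are noisy. Tikhonov regularization [1] stabilizes them by computing

$$x_\lambda=\operatorname*{argmin}_{x\in\mathbb R^n}\{\|b-Ax\|^2+\lambda^2\|Lx\|^2\},\qquad\lambda>0.\tag{1}$$

Here $\|\cdot\|$ is the 2-norm, and the null spaces are assumed to satisfy $\mathcal N(A)\cap\mathcal N(L)=\{0\}$. The case $L=I$ is called standard form. Put $r_\lambda=b-Ax_\lambda$. When the noise level is unknown, $\lambda$ may be taken as a local minimizer of $\Psi(\lambda)=\|r_\lambda\|^2\|Lx_\lambda\|^2$ [2]. The FP method [3] looks for the largest such minimizer among the solutions of

$$\|r_\lambda\|=\lambda\|Lx_\lambda\|\ne0.\tag{2}$$

For large problems the minimization in (1) is restricted to a subspace $\mathcal V$, and we denote the result by $x_\lambda^{\mathcal V}$. The GKB-FP algorithm [4] takes $L=I$ and the subspace $\mathcal K_k=\mathcal K_k(A^TA,A^Tb)$ generated by Golub-Kahan bidiagonalization. Bazán, Cunha and Borges [5] extended it to general form in two ways. One transforms (1) to standard form. The other, called PROJ-L and based on [6], keeps $L$ and uses $\mathcal K_k$ directly.

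To state their main theorem, let $A=\sum_{i=1}^n\sigma_i\mathsf u_i\mathsf v_i^T$ be an SVD with $\sigma_1\ge\dots\ge\sigma_n$. Let $P_k$ and $\mathsf P_k$ be the orthogonal projectors onto a $k$-dimensional subspace $\mathcal V$ and onto $\mathcal S_k=\operatorname{span}\{\mathsf v_1,\dots,\mathsf v_k\}$. Set

$$\gamma_k=\|A(I-P_k)\|,\qquad\sin\Omega_k=\|\mathsf P_k(I-P_k)\|,\qquad\tilde b_k=b-\sum_{i\le k}(\mathsf u_i^Tb)\mathsf u_i .$$

If $L=I$ and (2) holds, then by [5, Theorem 2.1]

$$\frac{\|x_\lambda-x_\lambda^{\mathcal V}\|}{\|x_\lambda\|}\le\sqrt{1+\frac{\gamma_k^2}{\lambda^2}}\left[\sin\Omega_k+\frac{\gamma_k}{\lambda}\frac{\|\tilde b_k\|}{\|r_\lambda\|}\right].\tag{3}$$

The restriction to $L=I$ cannot simply be dropped (see Section 4.3), so PROJ-L is not covered.

Estimates in terms of $\gamma_k$ have a long history; see Groetsch [7], Plato and Vainikko [8] and, for random subspaces, Lacotte and Pilanci [9]. For $\mathcal V=\mathcal K_k$, Jia [10, 11] estimated $\Omega_k$ and $\gamma_k$ under decay assumptions on the singular values and the data.

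When $L=I$ and $\mathcal V=\mathcal K_k$, the projected solution is a conjugate gradient iterate. Its error in the energy norm obeys superlinear bounds [12], and Greenbaum [13] found its worst case in that norm. The underlying max-min equality extends to commuting normal matrices [14, 15]. In the 2-norm, Chen and Persson [16] recently proved that the iterate is within the optimal factor $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ of the best approximation from $\mathcal K_k$, where $\kappa$ is the condition number of $A^TA+\lambda^2I$. These Krylov results do not apply to PROJ-L when $A^TA$ and $L^TL$ do not commute.

In this paper we ask how small a bound of type (3) can be, and what replaces it for general $L$. The main result, Theorem 2.1, holds for every $A$, $L$, $b$ and $\lambda$. It determines within a factor of three the largest error compatible with a given $\gamma_k$. For $L=I$ it is exact, also when $\Omega_k$ is included and the dimension is left free, and it then never exceeds (3). Theorem 2.2 gives a closed-form bound under (2). Theorems 3.1 and 3.2 use the Krylov structure, for GKB-FP and PROJ-L respectively. As in (3), the full and projected solutions are always compared at the same $\lambda$.

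Section 2 deals with arbitrary subspaces and Section 3 with Golub-Kahan subspaces. Section 4 gives three examples that can be checked by hand, and Section 5 concludes.

## 2 Error bounds for arbitrary subspaces

The aim of this section is to extract as much as possible from quantities such as $\gamma_k$ and $\Omega_k$. Write

$$H=A^TA+\lambda^2L^TL,\qquad G=H^{-1},\qquad\|z\|_\#^2=z^THz,\qquad\|z\|_G^2=z^TGz .$$

Then $Hx_\lambda=A^Tb$, and $x_\lambda^{\mathcal V}$ is the point of $\mathcal V$ closest to $x_\lambda$ in the energy norm $\|\cdot\|_\#$. Hence the error $e=x_\lambda-x_\lambda^{\mathcal V}$ satisfies

$$He\perp\mathcal V,\qquad e^THx_\lambda=\|e\|_\#^2 .\tag{4}$$

The first relation characterizes $x_\lambda^{\mathcal V}$ among the points of $\mathcal V$.

### 2.1 A bound for arbitrary $L$

Fix matrices $B_1,\dots,B_\ell$ with $n$ columns and numbers $\beta_j\ge0$. Call a subspace with orthogonal projector $P$ *admissible* if $\|B_j(I-P)\|\le\beta_j$ for all $j$. The principal case is $\ell=1$ with $(B_1,\beta_1)=(A,\gamma_k)$. The bound (3) also uses $(B_2,\beta_2)=(\mathsf P_k,\sin\Omega_k)$. We assume that some proper subspace is admissible, and put

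$$E=\sup\{\|L(x_\lambda-x_\lambda^{\mathcal V})\|:\ \mathcal V\text{ admissible}\}.$$

Thus $E$ is the best bound that uses nothing about $\mathcal V$ except admissibility, even with full knowledge of $A$, $L$, $b$ and $\lambda$.

With $Q_j=B_j^TB_j-\beta_j^2I$, define

$$M(a,\nu)=G-a\,GL^TLG+\sum_{j=1}^\ell\nu_jQ_j,\qquad\Delta^2=\inf\frac{x_\lambda^TM(a,\nu)^{-1}x_\lambda}{4a}.\tag{5}$$

The infimum is over all $a>0$ and $\nu_j\ge0$ for which $M(a,\nu)$ is positive definite. Such parameters exist: take $\nu=0$ and $a$ small.

A preliminary lemma reduces the search over subspaces to a search over vectors. Let

$$\mathcal C=\{w:w^TQ_jw\le0\text{ for all }j\},\qquad\mathcal Z=\{w\in\mathcal C:\|w\|_G=1\},$$

and put $\alpha(w)=w^Tx_\lambda$ and $y(w)=LGw$.

**Lemma 2.1.** *We have $E=\max_{w\in\mathcal Z}|\alpha(w)|\,\|y(w)\|$. If $\ell=1$, $(B_1,\beta_1)=(A,\gamma)$, $1\le k<n$ and $\sigma_k\le\gamma$, then $E$ is attained by an admissible subspace of dimension $k$.*

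**Proof:** A subspace $\mathcal V$ is admissible exactly when $\mathcal V^\perp\subset\mathcal C$. In particular the compact set $\mathcal Z$ is nonempty. If $\mathcal V$ is admissible and $e\ne0$, then (4) shows that $w=He/\|e\|_\#$ lies in $\mathcal Z$ and that $e=\alpha(w)Gw$.

Conversely, let $w\in\mathcal Z$ and $v=x_\lambda-\alpha(w)Gw$. Then $v\perp w$ and $H(x_\lambda-v)=\alpha(w)w$. So every subspace that contains $v$ and is orthogonal to $w$ has error $\alpha(w)Gw$. The admissible hyperplane $w^\perp$ is one of them, which proves the formula.

For the second statement let $w$ be a maximizer, and note that $\mathcal T=\operatorname{span}\{\mathsf v_k,\dots,\mathsf v_n\}\subset\mathcal C$. Put $\mathcal W=\mathcal T$ if $w\in\mathcal T$, and otherwise

$$\mathcal W=\operatorname{span}\{w\}+\{u\in\mathcal T:u^TQ_1w=0\}.$$

In both cases $w\in\mathcal W\subset\mathcal C$ and $\dim\mathcal W\ge n-k+1$. Therefore $\mathcal W\cap v^\perp$ has a subspace of dimension $n-k$ containing $w$. Its orthogonal complement is admissible, contains $v$ and is orthogonal to $w$. □

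Since $\gamma_k\ge\sigma_{k+1}$ always holds, the condition $\sigma_k\le\gamma$ excludes only the smallest dimension in which admissible subspaces exist.

The proof of the main theorem uses the S-lemma [17]: *if $F$ and $Q$ are real quadratic forms, $Q$ takes a negative value, and $F\ge0$ wherever $Q\le0$, then $F+\nu Q$ is positive semidefinite for some $\nu\ge0$.*

**Theorem 2.1.** *For all $A$, $L$, $b$ and $\lambda$ as in (1), every admissible subspace satisfies*

$$\|L(x_\lambda-x_\lambda^{\mathcal V})\|\le\Delta .\tag{6}$$

*Moreover:*

*(a) If $\ell=1$, then $E\le\Delta\le3E$.*

*(b) If $A^TA$, $L^TL$, $Q_1,\dots,Q_\ell$ commute with each other, then $\Delta=E$.*

**Proof:** *Step 1: the upper bound.* Let $M=M(a,\nu)$ be positive definite and $w\in\mathcal Z$. By the Cauchy-Schwarz inequality,

$$\alpha(w)^2\le(w^TMw)\,x_\lambda^TM^{-1}x_\lambda\le(1-a\|y(w)\|^2)\,x_\lambda^TM^{-1}x_\lambda .$$

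Multiply by $\|y(w)\|^2$ and use $t(1-at)\le1/(4a)$. Lemma 2.1 then gives $E\le\Delta$, which is (6).

*Step 2: a planar problem.* Let $\mathcal A$ be the convex hull of the compact set $\{(\alpha(w)^2,\|y(w)\|^2):w\in\mathcal Z\}$. Let $R^2$, with $R\ge0$, be the maximum of $\xi\eta$ over $(\xi,\eta)\in\mathcal A$. The product is nondecreasing in each coordinate, so the maximum is attained at a boundary point of $\mathcal A$. Such a point is a convex combination of two generating points. Hence there are $w_1,w_2\in\mathcal Z$ and $\theta\in[0,1]$ such that, with $\alpha_i=\alpha(w_i)$ and $y_i=y(w_i)$,

$$R^2=\big(\theta\alpha_1^2+(1-\theta)\alpha_2^2\big)\big(\theta\|y_1\|^2+(1-\theta)\|y_2\|^2\big).\tag{7}$$

*Step 3: $R\le3E$ in case (a).* Changing the sign of $w_2$ if necessary, assume $w_1^TQ_1w_2\le0$. Then $w_1+w_2\in\mathcal C$ and $\|w_1+w_2\|_G\le2$. Put $z_i=\alpha_iy_i$ and $z=(\alpha_1+\alpha_2)(y_1+y_2)$. By Lemma 2.1 and homogeneity, $\|z_i\|\le E$ and $\|z\|\le4E$. Since $\alpha_1y_2+\alpha_2y_1=z-z_1-z_2$,

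$$\begin{aligned}\alpha_1^2\|y_2\|^2+\alpha_2^2\|y_1\|^2&=\|z-z_1-z_2\|^2-2z_1^Tz_2\\&=\|z\|^2-2z^T(z_1+z_2)+\|z_1\|^2+\|z_2\|^2\le34E^2 .\end{aligned}$$

Expanding (7) gives

$$R^2\le\big(\theta^2+(1-\theta)^2+34\theta(1-\theta)\big)E^2=\big(1+32\theta(1-\theta)\big)E^2\le9E^2.$$

*Step 4: $R\le E$ in case (b).* Work in a common orthonormal eigenbasis, with signs chosen so that the coordinates $x_i$ of $x_\lambda$ are nonnegative. For any vectors $w_1,w_2$ and $\theta\in[0,1]$, let $\bar w$ have coordinates $(\theta w_{1i}^2+(1-\theta)w_{2i}^2)^{1/2}$. Every diagonal quadratic form takes at $\bar w$ the $\theta$-weighted mean of its values at $w_1$ and $w_2$. The triangle inequality for the planar vectors $x_i(\sqrt\theta\,w_{1i},\sqrt{1-\theta}\,w_{2i})$ gives

$$\alpha(\bar w)^2\ge\theta\alpha(w_1)^2+(1-\theta)\alpha(w_2)^2.\tag{8}$$

For the vectors in (7) it follows that $\bar w\in\mathcal Z$ and $R\le|\alpha(\bar w)|\,\|y(\bar w)\|\le E$.

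*Step 5: $\Delta\le R$ in both cases.* Let $R'>R$. The closed convex set $\{\xi,\eta>0:\xi\eta\ge R'^2\}$ does not meet the compact convex set $\mathcal A$. Strict separation gives $c_1,c_2\ge0$ with

$$0\le\max_{\mathcal A}(c_1\xi+c_2\eta)<2R'\sqrt{c_1c_2}.$$

Scale the right side to one and put $a=c_2>0$, so that $c_1=1/(4aR'^2)$. Then the form

$$F(w)=\|w\|_G^2-a\|y(w)\|^2-\frac{\alpha(w)^2}{4aR'^2}$$

is positive on $\mathcal C\setminus\{0\}$. We claim that $F(w)+\sum_j\nu_jw^TQ_jw$ is positive definite for some $\nu_j\ge0$.

In case (a), if $Q_1$ has a negative eigenvalue, apply the S-lemma to $F(w)-\epsilon\|w\|^2$ with $\epsilon>0$ small. If $Q_1$ is positive semidefinite, every large $\nu_1$ works. Otherwise a limit of unit counterexamples would satisfy $w^TQ_1w=0$ and $F(w)\le0$.

In case (b), consider

$$\mathcal U=\{(F(w),w^TQ_1w,\dots,w^TQ_\ell w):\|w\|=1\}+[0,\infty)^{\ell+1}.$$

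This set is closed and does not contain the origin. It is convex by the construction of $\bar w$ and (8). Separation gives $\nu_0,\dots,\nu_\ell\ge0$ such that $\nu_0F(w)+\sum_j\nu_jw^TQ_jw>0$ on the unit sphere. By compactness we may increase $\nu_0$ slightly and then divide by it. This proves the claim.

The claim says that $M(a,\nu)-x_\lambda x_\lambda^T/(4aR'^2)$ is positive definite. Hence $M(a,\nu)$ is positive definite and $x_\lambda^TM(a,\nu)^{-1}x_\lambda<4aR'^2$. Thus $\Delta\le R'$, and we let $R'$ decrease to $R$. □

**Remark 1:** Take $L=I$ and the two pairs $(A,\gamma_k)$ and $(\mathsf P_k,\sin\Omega_k)$. Let $h_i=\sigma_i^2+\lambda^2$, and let $\chi_i$ be $1$ for $i\le k$ and $0$ otherwise. Part (b) gives

$$E^2=\inf_{a,\nu}\frac1{4a}\sum_{i=1}^n\frac{\sigma_i^2(\mathsf u_i^Tb)^2}{h_i-a+h_i^2\,[\nu_1(\sigma_i^2-\gamma_k^2)+\nu_2(\chi_i-\sin^2\Omega_k)]},$$

where $a>0$, $\nu_1,\nu_2\ge0$ and all denominators are positive. The proof of (3) in [5] uses only that the subspace is admissible for these two pairs. Therefore, under (2), $\Delta/\|x_\lambda\|$ never exceeds the right side of (3). With both constraints present, the extremal subspace need not have dimension $k$.

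**Remark 2:** In the variables $u=1/a$ and $\nu_j'=\nu_j/a$, the function minimized in (5) is

$$\tfrac14(ux_\lambda)^T\Big(uG-GL^TLG+\sum_j\nu_j'Q_j\Big)^{-1}(ux_\lambda),$$

which is jointly convex. In case (a), $\Delta$ is thus given by a convex problem in two scalars. The factor three does not depend on the conditioning of $L$, which may be rank deficient.

### 2.2 The FP parameter

We next eliminate the data from the bound by means of (2). Assume $\mathcal N(L)\subset\mathcal V$ and put

$$\mathcal D=\{d:\ Ld\perp L\mathcal V,\ \ Ad\perp A\mathcal N(L)\}.$$

Every $x$ splits as $v+d$ with $v\in\mathcal V$ and $d\in\mathcal D$: choose $Lv$ as the orthogonal projection of $Lx$ onto $L\mathcal V$, and then adjust $v$ by an element of $\mathcal N(L)$. Also $L$ is injective on $\mathcal D$, because $Ld=0$ forces $Ad=0$ there. Let $\Gamma$ be the smallest nonnegative constant with $\|Ad\|\le\Gamma\|Ld\|$ on $\mathcal D$. For $L=I$ we have $\Gamma=\gamma_k$.

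**Theorem 2.2.** *Assume $\mathcal N(L)\subset\mathcal V$ and (2), and let $\tau=\Gamma/\lambda$. Then*

$$\frac{\|L(x_\lambda-x_\lambda^{\mathcal V})\|}{\|Lx_\lambda\|}\le\min\{1,\tau\}\sqrt{1+\frac{\tau^2}4}.\tag{9}$$

*If $\tau^2\le14/15$, then*

$$\frac{\|L(x_\lambda-x_\lambda^{\mathcal V})\|}{\|Lx_\lambda\|}\le\frac{\tau\sqrt{4-3\tau^2}}{2-\tau^2},\tag{10}$$

*and for each such $\tau$ equality holds in some problem with $L=I$ that satisfies (2).*

**Proof:** Replacing $L$ by $\lambda L$ and scaling $b$, we may assume $\lambda=1$ and $\|r_\lambda\|=\|Lx_\lambda\|=1$. Split $x_\lambda=v+d$ as above. Put $u=x_\lambda^{\mathcal V}-v$, $\xi=\|Ld\|$ and $\eta=\|Lu\|$. Then $e=d-u$, $\|Le\|^2=\xi^2+\eta^2$ and $\|Lv\|^2=1-\xi^2$.

The normal equations $A^Tr_\lambda=L^TLx_\lambda$ give

$$r_\lambda^TAd=\xi^2,\qquad r_\lambda^TAu=(Lv)^TLu\le\eta\sqrt{1-\xi^2}.$$

In particular $\xi\le\min\{1,\tau\}$. Testing (4) with $u$ gives $(Ad-Au)^TAu=\eta^2$, and so

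$$\|Ad-2Au\|^2=\|Ad\|^2-4\eta^2\le\tau^2\xi^2-4\eta^2 .$$

Thus $\eta\le\tau\xi/2$, which proves (9).

For (10) we may assume $\tau>0$. Let $t=\tau^2/(2-\tau^2)$, so that $0<t\le7/8$. Write $\xi^2=2r_\lambda^TAu+r_\lambda^T(Ad-2Au)$ and apply the arithmetic-geometric mean inequality to each term:

$$\xi^2\le t(1-\xi^2)+\frac{\eta^2}t+\frac{t\tau^2}2+\frac{\tau^2\xi^2-4\eta^2}{2t\tau^2}.$$

The coefficient of $\eta^2$ on the right is $-1/t^2$. Rearranging,

$$\xi^2+\eta^2\le t^3\Big(1+\frac{\tau^2}2\Big)+\Big(1+\frac t2-t^2-t^3\Big)\xi^2 .$$

The coefficient of $\xi^2$ is concave in $t\ge0$ and positive at $t=0$ and $t=7/8$. We may therefore replace $\xi$ by $\tau$ on the right. Using $t(2-\tau^2)=\tau^2$, the right side becomes $\tau^2+t^2(1-\tau^2)$, which is the square of the bound in (10). Equality is attained in Section 4.1. □

For $L=I$, the weaker bound $\tau\sqrt{1+\tau^2}$ already follows from [5, Lemma 2.1] and $x_\lambda=A^Tr_\lambda/\lambda^2$. The contribution of (10) is the exact dependence on $\tau$.

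## 3 Error bounds for Golub-Kahan subspaces

We now take $\mathcal V=\mathcal K_k$ and write $x_\lambda^{(k)}$ for the projected solution. Throughout this section $T=A^TA$ and $c=A^Tb$, so that $\mathcal K_k=\{s(T)c:\deg s<k\}$.

### 3.1 GKB-FP

Let $L=I$ and $1\le k<n$. Define $f_j=\sigma_j^2/(\sigma_j^2+\lambda^2)$ and

$$p_k(t)=\prod_{j=1}^k\frac{\sigma_j^2-t}{\sigma_j^2+\lambda^2},\qquad C_k=\max_{i>k}\frac{\lambda\sigma_i\,p_k(\sigma_i^2)}{\sigma_i^2+\lambda^2},\qquad\hat b_k=\sum_{i=k+1}^n(\mathsf u_i^Tb)\mathsf u_i .$$

The polynomial $p_k$ is the classical choice in proofs of superlinear convergence [12]. Optimality in the energy norm gives the first inequality in (11) below with the extra factor $((\sigma_{k+1}^2+\lambda^2)/(\sigma_n^2+\lambda^2))^{1/2}$. The result of [16] gives it with the factor $\frac12(\kappa^{1/2}+\kappa^{-1/2})$. We show that no factor is needed, and this leads to the exact constant.

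**Theorem 3.1.** *Let $L=I$ and $1\le k<n$. For all $b$ and $\lambda>0$,*

$$\|x_\lambda-x_\lambda^{(k)}\|\le\|p_k(T)x_\lambda\|\le f_1\cdots f_k\,\|(I-\mathsf P_k)x_\lambda\| .\tag{11}$$

*If (2) holds, then*

$$\frac{\|x_\lambda-x_\lambda^{(k)}\|}{\|x_\lambda\|}\le C_k\frac{\|\hat b_k\|}{\|r_\lambda\|}\le f_1\cdots f_k\,\frac{\sigma_{k+1}}\lambda\,\frac{\|\tilde b_k\|}{\|r_\lambda\|}.\tag{12}$$

*Fix $A$ and $\lambda$ with $m>n$, $\sigma_1>\dots>\sigma_k>0$ and $\sigma_1>\sqrt3\lambda$. Then $C_k$ cannot be replaced by a smaller number, even if (12) is required only for data for which $\lambda$ is the largest local minimizer of $\Psi$.*

**Proof:** If $\dim\mathcal K_k<k$, then $\mathcal K_k$ is invariant under $H$ and contains $c$, so $e=0$. Otherwise $e=q(T)x_\lambda$, where $\deg q\le k$ and $q(-\lambda^2)=1$. Let the columns of $V$ be an orthonormal basis of $\mathcal K_k$, and let $\theta_1\ge\dots\ge\theta_k\ge0$ be the eigenvalues of $V^TTV$. By (4),

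$$q(V^TTV)V^Tc=V^Tq(T)c=0 .$$

Since $V^Tc$ is a cyclic vector of $V^TTV$, it follows that $q(t)=\prod_j(\theta_j-t)/(\theta_j+\lambda^2)$.

Expand $p_k-q$ about its zero $-\lambda^2$:

$$p_k(t)-q(t)=\delta\,(t+\lambda^2)+(t+\lambda^2)^2s(t),\qquad\delta=\sum_{j=1}^k\Big(\frac1{\theta_j+\lambda^2}-\frac1{\sigma_j^2+\lambda^2}\Big).$$

Here $\deg s\le k-2$, with $s=0$ if $k=1$. Cauchy interlacing gives $\theta_j\le\sigma_j^2$, so $\delta\ge0$. Now $p_k(T)x_\lambda=e+\delta Hx_\lambda+Hs(T)c$ and $s(T)c\in\mathcal K_k$. By (4),

$$e^Tp_k(T)x_\lambda=\|e\|^2+\delta\|e\|_\#^2\ge\|e\|^2 .$$

The Cauchy-Schwarz inequality gives the first part of (11). The second holds because $p_k(\sigma_i^2)=0$ for $i\le k$ and $0\le p_k(\sigma_i^2)\le f_1\cdots f_k$ for $i>k$. Since $\mathsf v_i^Tx_\lambda=\sigma_i\mathsf u_i^Tb/(\sigma_i^2+\lambda^2)$, we also get $\lambda\|e\|\le C_k\|\hat b_k\|$. Together with (2) and $\|\hat b_k\|\le\|\tilde b_k\|$, this yields (12).

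For the last statement, let $i>k$ attain the maximum in $C_k$. Let $\mathsf u_\perp$ be a unit vector orthogonal to $\mathsf u_1,\dots,\mathsf u_n$, and take

$$b=N^2\mathsf u_1+N(\mathsf u_2+\dots+\mathsf u_k)+\mathsf u_i+\beta\mathsf u_\perp,\qquad N\to\infty .$$

Then $\|\hat b_k\|=1$ and $\dim\mathcal K_k=k$, and $\beta$ does not affect $e$. The right side of $\|e\|_\#\le\|p_k(T)x_\lambda\|_\#$ is independent of $N$. Hence $q(\sigma_j^2)\to0$ for $j\le k$. Since $q(-\lambda^2)=1$, interpolation at these $k+1$ distinct points gives $q\to p_k$. The $i$th coordinate of $e$ now shows that $\liminf\lambda\|e\|\ge C_k$.

It remains to choose $\beta$. Let $X(\zeta)$ and $Y(\zeta)$ be the squared solution and residual norms for the parameter $\sqrt\zeta$. Then $X'<0$ and $Y'=-\zeta X'$. So $(XY)'$ has the sign of

$$D(\zeta)=\zeta X-Y=\sum_{j=1}^n(\mathsf u_j^Tb)^2\varphi_j(\zeta)-\beta^2,\qquad\varphi_j(\zeta)=\frac{\zeta(\sigma_j^2-\zeta)}{(\sigma_j^2+\zeta)^2}.$$

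Because $\varphi_1(\lambda^2)>0$, for large $N$ we can choose $\beta>0$ with $D(\lambda^2)=0$, which is (2). Then $D/N^4\to\varphi_1-\varphi_1(\lambda^2)$ in $C^1[\lambda^2,\sigma_1^2]$.

The derivative $\varphi_1'$ has the sign of $\sigma_1^2-3\zeta$, and $\varphi_1(\sigma_1^2)=0$. The limit therefore has exactly two zeros in this interval, both simple: an upward crossing at $\lambda^2$ and a later downward crossing. The same holds for $D$ when $N$ is large, and $D<0$ for $\zeta\ge\sigma_1^2$. Thus $\lambda$ is the largest local minimizer of $\Psi$. □

**Remark 3:** Compared with (3), the bound (12) drops the prefactor and the term $\sin\Omega_k$, replaces $\gamma_k$ by $\sigma_{k+1}\le\gamma_k$, and gains the factor $f_1\cdots f_k<1$. The projected solution on $\mathcal S_k$ is $\mathsf P_kx_\lambda$, so (11) also shows that $\mathcal K_k$ is never worse than $\mathcal S_k$, whatever the angle between them.

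**Remark 4:** The standard-form transformation used in [5, Section 3.1] preserves residuals and turns $Lx$ into the new unknown. Hence (11) and (12), applied to the transformed problem on the range of $L$, bound $\|L(x_\lambda-x_\lambda^{(k)})\|$ for those methods.

### 3.2 PROJ-L

Let $L$ be arbitrary and let $A$ have full column rank. We study

$$\varepsilon_k=\sup_{A^Tb\ne0}\frac{\|x_\lambda-x_\lambda^{(k)}\|_\#}{\|x_\lambda\|_\#}.$$

Fix an SVD of $A$. Call two vectors *disjoint* if they are combinations of disjoint sets of the $\mathsf v_i$. Let $\omega$ be the smallest nonnegative number such that

$$|w^TGz|\le\omega\|w\|_G\|z\|_G\quad\text{for all disjoint }w,z.$$

With $g_i=\mathsf v_i^TG\mathsf v_i$, define

$$\rho_k=\min_{\deg s<k}\ \max_i\Big|1-\frac{s(\sigma_i^2)}{g_i}\Big| .$$

The number $\omega$ measures how strongly $L$ couples the singular vectors, and $\rho_k$ is the error of a scalar approximation problem. By compactness $\omega<1$. The constant polynomial $\min_ig_i$ shows that $\rho_k<1$.

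The proof below builds data from dual weights as in [13, 14, 15]. It also averages over sign matrices, a device used for distance estimates in operator algebras [18, 19]. Here the sign matrices need not be isometries of the norms involved, yet no condition number enters.

**Theorem 3.2.** *If $A$ has full column rank, then for every $L$, $\lambda>0$ and $k\ge1$,*

$$\max\{\omega,\rho_k\}\le\varepsilon_k\le2\omega+\rho_k .\tag{13}$$

*In particular, the upper bound is at most $3\varepsilon_k$. If (2) holds, then*

$$\frac{\|L(x_\lambda-x_\lambda^{(k)})\|}{\|Lx_\lambda\|}\le(2\omega+\rho_k)\frac{\|b\|}{\|r_\lambda\|}.\tag{14}$$

**Proof:** Use coordinates in the basis $\mathsf v_1,\dots,\mathsf v_n$. Let $J$ range over the diagonal matrices with entries $\pm1$. The average of $JGJ$ is $G_0=\operatorname{diag}(g_i)$.

Every $c\in\mathbb R^n$ has the form $A^Tb$, and then $x_\lambda=Gc$ and $\|x_\lambda\|_\#=\|c\|_G$. For $w\perp\mathcal K_k(T,c)$ we have $w^TGc=w^Te$, so

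$$|w^TGc|\le\varepsilon_k\|w\|_G\|c\|_G\le\frac{\varepsilon_k}2\big(\|w\|_G^2+\|c\|_G^2\big).\tag{15}$$

Disjoint vectors satisfy this orthogonality condition, and hence $\omega\le\varepsilon_k$.

Suppose $\rho_k>0$. By duality for approximation in the maximum norm, there are numbers $d_i$ with

$$\sum_id_i\,s(\sigma_i^2)=0\ \ (\deg s<k),\qquad\sum_i|d_i|g_i=1,\qquad\sum_id_ig_i=\rho_k .$$

Put $c=J\,(|d_i|^{1/2})_i$ and $w=J\,(\operatorname{sign}(d_i)|d_i|^{1/2})_i$. Then $w\perp\mathcal K_k(T,c)$ for every $J$. The average of $w^TGc$ over $J$ is $\rho_k$, and the averages of $\|w\|_G^2$ and $\|c\|_G^2$ are one. So (15) gives $\rho_k\le\varepsilon_k$.

For the upper bound, note that $z-Jz$ and $z+Jz$ are disjoint for any $z$. The definition of $\omega$ and the parallelogram law give

$$\big|\,\|z\|_G^2-\|Jz\|_G^2\,\big|\le\omega\big(\|z\|_G^2+\|Jz\|_G^2\big).$$

Averaging over $J$ yields $K^{-1}G\preceq G_0\preceq KG$ in the semidefinite order, where $K=(1+\omega)/(1-\omega)$. If $s$ attains $\rho_k$, then $(1-\rho_k)G_0\preceq s(T)\preceq(1+\rho_k)G_0$. The eigenvalues of $H^{1/2}s(T)H^{1/2}$ therefore lie in a positive interval whose endpoints have ratio

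$$\Lambda=K^2\,\frac{1+\rho_k}{1-\rho_k}.$$

Divide $s$ by the midpoint of that interval. Then

$$\|I-H^{1/2}s(T)H^{1/2}\|\le\frac{\Lambda-1}{\Lambda+1}=\tanh(2\operatorname{artanh}\omega+\operatorname{artanh}\rho_k)\le2\omega+\rho_k ,$$

because $\tanh$ is subadditive on $[0,\infty)$. For every $b$ the vector $s(T)Hx_\lambda$ lies in $\mathcal K_k$, so

$$\|e\|_\#\le\|x_\lambda-s(T)Hx_\lambda\|_\#\le(2\omega+\rho_k)\|x_\lambda\|_\# .$$

This proves (13). Finally, $\lambda\|Le\|\le\|e\|_\#$ and $\|x_\lambda\|_\#^2=b^TAx_\lambda\le\|b\|\,\|x_\lambda\|_\#$. With (2), these give (14). □

**Remark 5:** If $A^TA$ and $L^TL$ commute, a common eigenbasis gives $\omega=0$, and (13) reduces to the known equality $\varepsilon_k=\rho_k$ [13, 14, 15]. In general, the polynomial in the proof does not depend on $b$. So in the worst case PROJ-L gains at most a factor of three over a polynomial filter fixed in advance. Further steps reduce $\rho_k$ but leave $\omega$ unchanged. Particular data may do better, and Theorem 2.1 accounts for this through $\gamma_k$.

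## 4 Examples

### 4.1 Equality in (10)

Let $0\le\tau<1$, $L=I$, $\lambda=1$, $\mathcal V=\operatorname{span}\{(1,0)^T\}$ and

$$A=\begin{pmatrix}\sqrt{1-\tau^2}&\tau\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}2\\0\end{pmatrix}.$$

Then $\Gamma=\tau$, $x_\lambda=(\sqrt{1-\tau^2},\tau)^T$ and $r_\lambda=(1,0)^T$, so (2) holds. The projected solution is $(2\sqrt{1-\tau^2}/(2-\tau^2),0)^T$. The relative error is $\tau\sqrt{4-3\tau^2}/(2-\tau^2)$, whereas (3) gives $\tau\sqrt{1+\tau^2}$. Here $\lambda$ solves (2) but does not minimize $\Psi$, so the sharpness of (10) refers to hypothesis (2) alone.

### 4.2 Geometric decay

Let $L=I$, assume (2), and suppose $\sigma_j=2^{k_0-j}\lambda$. For $1\le k_0\le k<n$ put $d=k-k_0+1$. Since $f_j\le\min\{1,4^{k_0-j}\}$, the bound (12) is at most

$$2^{-d^2}\,\|\tilde b_k\|/\|r_\lambda\| .$$

The right side of (3) is at least $2^{-d}\|\tilde b_k\|/\|r_\lambda\|$. At $d=5$ the gain is a factor of at least $2^{20}$.

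### 4.3 A difference operator

Let $A=\operatorname{diag}(1,\epsilon)$ with $0<\epsilon<1$, $L=(1,\,-1)$ and $b=(1,0)^T$. Then $\mathcal K_1=\mathcal S_1$ and $\tilde b_1=0$, so the right side of (3) vanishes. However, for every $\lambda>0$,

$$Lx_\lambda=\frac{\epsilon^2}{\epsilon^2+\lambda^2+\epsilon^2\lambda^2}\ \ne\ \frac1{1+\lambda^2}=Lx_\lambda^{(1)} .$$

This includes $\lambda=\epsilon/\sqrt{1+\epsilon^2}$, which solves (2). The relative error in the energy norm is

$$\frac{\lambda^2}{\sqrt{(1+\lambda^2)(\epsilon^2+\lambda^2)}},$$

which is exactly the coupling $\omega$ of Theorem 3.2.

## 5 Conclusions

The bound of Bazán, Cunha and Borges has been replaced by one that holds for every regularization matrix. Among bounds that know the subspace only through $\gamma_k$, it is optimal within a factor of three for each problem, and exact when $A^TA$ and $L^TL$ commute. For GKB-FP the subspace angle is unnecessary, and the best constant is explicit under the hypotheses of Theorem 3.1. For PROJ-L with $A$ of full column rank, the worst relative energy error is governed by a scalar approximation problem and by a coupling term that iteration does not reduce.

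We do not claim that the two factors of three, or the seminorm bound (14), are optimal. Rounding errors and the difference between the projected and the full FP parameter are not treated.

## References

[1] Tikhonov AN. Solution of incorrectly formulated problems and the regularization method. *Soviet Mathematics Doklady* 1963; **4**:1035-1038.

[2] Regińska T. A regularization parameter in discrete ill-posed problems. *SIAM Journal on Scientific Computing* 1996; **17**:740-749.

[3] Bazán FSV. Fixed-point iterations in determining the Tikhonov regularization parameter. *Inverse Problems* 2008; **24**:035001.

[4] Bazán FSV, Borges LS. GKB-FP: an algorithm for large-scale discrete ill-posed problems. *BIT* 2010; **50**:481-507.

[5] Bazán FSV, Cunha MCC, Borges LS. Extension of GKB-FP algorithm to large-scale general-form Tikhonov regularization. *Numerical Linear Algebra with Applications* 2014; **21**:316-339.

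[6] Hochstenbach ME, Reichel L. An iterative method for Tikhonov regularization with a general linear regularization operator. *Journal of Integral Equations and Applications* 2010; **22**:463-480.

[7] Groetsch CW. *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind.* Pitman: Boston, 1984.

[8] Plato R, Vainikko G. On the regularization of projection methods for solving ill-posed problems. *Numerische Mathematik* 1990; **57**:63-79.

[9] Lacotte J, Pilanci M. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds. *IEEE Transactions on Information Theory* 2022; **68**:3281-3303.

[10] Jia Z. Approximation accuracy of the Krylov subspaces for linear discrete ill-posed problems. arXiv:1805.10132, 2018.

[11] Jia Z. The low rank approximations and Ritz values in LSQR for linear discrete ill-posed problems. arXiv:1811.03454, 2018.

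[12] Winther R. Some superlinear convergence results for the conjugate gradient method. *SIAM Journal on Numerical Analysis* 1980; **17**:14-17.

[13] Greenbaum A. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik* 1979; **33**:181-193.

[14] Greenbaum A, Gurvits L. Max-min properties of matrix factor norms. *SIAM Journal on Scientific Computing* 1994; **15**:348-358.

[15] Joubert W. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. *SIAM Journal on Scientific Computing* 1994; **15**:427-439.

[16] Chen T, Persson D. Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160, 2026.

[17] Pólik I, Terlaky T. A survey of the S-lemma. *SIAM Review* 2007; **49**:371-418.

[18] Rosenoer S. Distance estimates for von Neumann algebras. *Proceedings of the American Mathematical Society* 1982; **86**:248-252.

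[19] Kraus J, Larson DR. Reflexivity and distance formulae. *Proceedings of the London Mathematical Society* 1986; **53**:340-356.
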